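# A Gaussian comparison proof of the second order approximation of elliptical excess probabilities

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be an elliptical pair whose radial component has a rapidly varying tail. Abdous, Fougères, Ghoudi and Soulier (*Bernoulli* **14** (2008) 1065–1088, Theorem 2) expanded $\mathbb P(Y\le y\mid X>x)$ to second order for large $x$. This note gives a short proof of their theorem under the same assumption. The pair is compared with a Gaussian pair whose variance is tuned to the level $x$. The comparison needs only a crude bound on a density, and the Gaussian pair is handled by independence. The argument also gives explicit constants and a remainder that is uniform in $y$.

## 1. Introduction

Suppose that $X$ and $Y$ are the returns of two assets. The response of the second to an extreme move of the first is described by $\theta(x,y):=\mathbb P(Y\le y\mid X>x)$. When $x$ lies outside the range of the data, estimates of $\theta(x,y)$ rest on an asymptotic approximation, as in the conditional approach of Heffernan and Tawn [11], and the accuracy of that approximation matters.

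For elliptical pairs with a radial component in the Gumbel domain of attraction, the approximating law is Gaussian. This goes back to Eddy and Gale [7] and Berman [4, 5]; see also Abdous *et al.* [1]. Hashorva [10], Fougères and Soulier [8] and Barbe and Seifert [3] obtained limit laws for more general vectors with a polar representation.

The rate of convergence and the second order term are due to Abdous *et al.* [2]. They express $\theta(x,y)$ through three integrals of the radial survival function and expand each of them. Hashorva [10], Theorem 4, carries this method over to non-uniform angles. Fougères and Soulier [8], Section 3.4, refer to it for more general curves, and Hashorva [9] applies the result to joint survival probabilities.

The purpose of this note is to prove the theorem of [2] without expanding any of these integrals. Beyond the level $x$, the normalized radial tail agrees with that of a suitable Gaussian pair, up to an error which is *already of the order of the desired remainder*. A rough upper bound is therefore enough to pass to the Gaussian pair. For that pair, the second order term is just the mean overshoot of $X$ above $x$. This comparison does not seem to have been used for the problem before.

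Section 2 contains the statements and relates the argument to the earlier proofs. Section 3 comments on its scope. The proofs, which use no result from the papers above, are in the Appendix.

## 2. Asymptotic approximation

Fix $\rho\in(-1,1)$ and put $\sigma=\sqrt{1-\rho^2}$. Throughout,

$$(X,Y)=R(\cos U,\ \rho\cos U+\sigma\sin U),\tag{1}$$

where $U$ is uniform on an interval of length $2\pi$, and $R>0$ is independent of $U$, with distribution function $H$ and survival function $\bar H=1-H$. The usual standardization $\mathbb ER^2=2$ will not be needed. The standard normal distribution function and density are written $\Phi$ and $\varphi$.

The first order result is the following (Berman [4]; Abdous *et al.* [1], Theorem 1). It is quoted only for orientation.

**Theorem 1.** *Suppose that $\bar H\{x+t\psi(x)\}/\bar H(x)\to e^{-t}$ as $x\to\infty$, for all $t$ and some positive function $\psi$. Then $\theta\big(x,\rho x+z\sigma\sqrt{x\psi(x)}\big)\to\Phi(z)$ for every $z\in\mathbb R$.*

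### 2.1. Main result

The assumption is that of Abdous *et al.* [2].

**Assumption 1.** *There are a positive function $\psi$ with $\psi(x)/x\to0$, a nonnegative function $\chi$ with $\chi(x)\to0$, and a nonnegative, locally bounded, integrable function $\Theta$ on $[0,\infty)$ such that, for all large $x$,*

$$\left|\frac{\bar H\{x+t\psi(x)\}}{\bar H(x)}-e^{-t}\right|\le\chi(x)\Theta(t),\qquad t\ge0.\tag{2}$$

**Theorem 2.** *Let $(X,Y)$ be given by (1), with $H$ satisfying Assumption 1. As $x\to\infty$, uniformly in $z\in\mathbb R$,*

$$\mathbb P\big(Y\le\rho x+z\sigma\sqrt{x\psi(x)}\mid X>x\big)=\Phi(z)-\sqrt{\frac{\psi(x)}x}\,\frac{\rho\varphi(z)}{\sigma}+O\Big(\chi(x)+\frac{\psi(x)}x\Big),\tag{3}$$

$$\mathbb P\big(Y\le\rho x+z\sigma\sqrt{x\psi(x)}+\rho\psi(x)\mid X>x\big)=\Phi(z)+O\Big(\chi(x)+\frac{\psi(x)}x\Big).\tag{4}$$

This contains Theorem 2 of [2], which is stated for $\rho\in[0,1)$ and locally uniformly in $z$.

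Both expansions come from one inequality. Let $N$ be standard normal and $E$ standard exponential, independent of each other, and set

$$L_a(z)=\mathbb P(N+aE\le z)=\int_0^\infty\Phi(z-at)\,e^{-t}\,dt,\qquad K=\int_0^\infty\frac{\Theta(t)}{\sqrt{\pi t}}\,dt .$$

The constant $K$ is finite because $\Theta$ is bounded on $[0,1]$ and integrable.

**Proposition 1.** *Let $x>0$ be a level at which (2) holds, and let $a=(\rho/\sigma)\sqrt{\psi(x)/x}$. If $y=\rho x+z\sigma\sqrt{x\psi(x)}$ satisfies $|y|\le x$, then*

$$|\theta(x,y)-L_a(z)|\le3K\chi(x)+4\,\frac{\psi(x)}x.\tag{5}$$

**Remark 1.** Inequality (5) says that, given $X>x$, the variable $Y$ is distributed approximately as

$$\rho\{x+\psi(x)E\}+\sigma\sqrt{x\psi(x)}\,N .$$

The independent pair $(E,N)$ is familiar from the first order theory; see [8], Theorem 1. By (5), this description is also accurate to second order. The shift $\rho\psi(x)$ in (4) is the mean of the exponential term.

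### 2.2. Remarks and examples

**Remark 2.** The proofs in [2] and [10] cut the region $\{X>x,\,Y>y\}$ along the ray through its corner, and get different formulas according to the sign of $y-\rho x$. Two different kernels must then be expanded with remainders, as must a limit of integration that moves with $x$ and $y$. In the proof below the corner is never located and the sign of $y-\rho x$ plays no part. The kernel expansions are replaced by the one-sided bound (9).

**Remark 3.** Conditioning on the angle $U$ is the starting point of [2], and the density in (9) is, after rescaling, the kernel of the integrals found there and in [9, 10]. The polar form of a Gaussian pair (see Box and Muller [6]) and the conditioning that gives (7) are classical. The contribution here is to apply the angular argument to the *difference* of two radial tails.

**Remark 4.** The second inequality in (10) below reads

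$$\mathbb P(X>x)=\bar H(x)\sqrt{\frac{\psi(x)}{2\pi x}}\,\Big\{1+O\Big(\chi(x)+\frac{\psi(x)}x\Big)\Big\}.$$

This is the marginal tail formula of Berman [5], Theorem 12.3.1, with the rate given by Hashorva [9]. Here it is a by-product of the proof.

***Example 1 (Exponential radial component).*** If $\bar H(r)=e^{-r}$, then (2) holds for every $x>0$ with $\psi\equiv1$ and $\chi\equiv0$. The error in (5) is at most $4/x$, for all $\rho\in(-1,1)$ and $|y|\le x$.

## 3. Concluding remarks

The proof uses (2) at a single level $x$, and $\Theta$ enters only through $K$. It requires no continuity of $H$, no regularity of $\psi$ and no monotonicity of $\Theta$. It does rely on the angle being uniform, since this is what gives the comparison vector independent Gaussian coordinates. No claim is made about the more general polar models of [3, 8, 10].

## Appendix

In both proofs, $\psi=\psi(x)$, $\chi=\chi(x)$ and $\varepsilon=\sqrt{\psi/x}$, so that $a=\rho\varepsilon/\sigma$.

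**Proof of Theorem 2.** Since $|\varphi'|\le1$, Taylor's formula gives $|\Phi(z+h)-\Phi(z)-h\varphi(z)|\le h^2/2$. Take expectations with $h=-aE$, and then with $h=a(1-E)$:

$$|L_a(z)-\Phi(z)+a\varphi(z)|\le a^2,\qquad|L_a(z+a)-\Phi(z)|\le a^2/2 .$$

Replacing $z$ by $z+a$ adds $\rho\psi$ to $y$. Hence Proposition 1 gives (3) and (4) whenever the threshold $y$ for $Y$ lies in $[-x,x]$. For bounded $z$ this is so for all large $x$, because $y/x\to\rho$. The theorem as stated in [2] follows.

For uniformity over $\mathbb R$, note that $y=\pm x$ corresponds to $z_\pm=(\pm1-\rho)/(\sigma\varepsilon)$. As $\mathbb E(N+aE)^2=1+2a^2$, Chebyshev's inequality shows that $L_a(z_-)$ and $1-L_a(z_+)$ are $O(\varepsilon^2)$. Both $\theta(x,\cdot)$ and $L_a$ are distribution functions, so (5) at $y=\pm x$ gives $\theta(x,y)-L_a(z)=O(\chi+\varepsilon^2)$ uniformly in $|y|>x$ as well. □

**Proof of Proposition 1.** Let $(X_*,Y_*)$ be defined by (1) with the radial survival function $\bar H_*(r)=e^{-r^2/(2x\psi)}$. Then $X_*$ and $(Y_*-\rho X_*)/\sigma$ are independent centered Gaussian variables with variance $x\psi$. The normalized tail $g(t):=\bar H_*(x+t\psi)/\bar H_*(x)=e^{-t-\varepsilon^2t^2/2}$ satisfies

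$$0\le e^{-t}-g(t)\le\tfrac12\varepsilon^2t^2e^{-t},\qquad t\ge0.\tag{6}$$

For $|y|\le x$, and also for $y=z=+\infty$, put

$$F(y)=\frac{\sqrt{2\pi}}{\varepsilon}\,\frac{\mathbb P(X>x,\,Y\le y)}{\bar H(x)},\qquad F_*(y)=\frac{\sqrt{2\pi}}{\varepsilon}\,\frac{\mathbb P(X_*>x,\,Y_*\le y)}{\bar H_*(x)}.$$

*The Gaussian pair.* On $(0,\infty)$, the density of $X_*$ is $\bar H_*/\sqrt{2\pi x\psi}$. Conditioning on $X_*=x+t\psi$ and then using (6) gives

$$F_*(y)=\int_0^\infty\Phi(z-at)\,g(t)\,dt,\qquad|F_*(y)-L_a(z)|\le\varepsilon^2.\tag{7}$$

*The comparison.* Let

$$D(r)=\left|\frac{\bar H(r)}{\bar H(x)}-\frac{\bar H_*(r)}{\bar H_*(x)}\right|\quad\text{for }r\ge x,\qquad D(r)=0\quad\text{for }r<x.$$

With $u_0=\arccos\rho$, one has $Y=R\cos(U-u_0)$. Given $U$, the event $\{X>x,\,Y\le y\}$ says that $R$ lies in a subinterval of $(x,\infty)$, possibly empty, whose finite endpoints are among $x/\cos U$ and $y/\cos(U-u_0)$. These two variables have no atoms in $[x,\infty)$, so the endpoints almost surely avoid the atoms of $H$. The mass of the interval under $H$ is therefore the difference of the values of $\bar H$ at its endpoints, with $\bar H(\infty)=0$, and likewise for $H_*$. Normalize, subtract and average over $U$. Since $\cos(U-u_0)$ has the law of $\cos U$,

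$$|F(y)-F_*(y)|\le\frac{\sqrt{2\pi}}\varepsilon\Big\{\mathbb E\,D\Big(\frac x{\cos U}\Big)+\mathbb E\,D\Big(\frac y{\cos U}\Big)\Big\},\tag{8}$$

where the last term is absent if $y=0$ or $y=\infty$.

For $0<|p|\le x<r$, one has $\mathbb P(p/\cos U>r)=\pi^{-1}\arcsin(|p|/r)$. Thus $p/\cos U$ has, on $(x,\infty)$, the density

$$\frac{|p|}{\pi r\sqrt{r^2-p^2}}\le\frac1{\pi\sqrt{r^2-x^2}}\le\frac1{\pi\sqrt{2x(r-x)}}.\tag{9}$$

By (2) and (6), $D(x+t\psi)\le\chi\Theta(t)+\frac12\varepsilon^2t^2e^{-t}$. The substitution $r=x+t\psi$ then gives

$$\frac{\sqrt{2\pi}}\varepsilon\,\mathbb E\,D\Big(\frac p{\cos U}\Big)\le\int_0^\infty D(x+t\psi)\,\frac{dt}{\sqrt{\pi t}}\le K\chi+\tfrac38\varepsilon^2 .$$

Together with (7) and (8), this yields

$$|F(y)-L_a(z)|\le2K\chi+2\varepsilon^2,\qquad|F(\infty)-1|\le K\chi+2\varepsilon^2.\tag{10}$$

Finally, $F(y)=\theta(x,y)F(\infty)$ and $0\le\theta(x,y)\le1$, so $|\theta(x,y)-F(y)|\le|F(\infty)-1|$. Adding the two bounds in (10) proves (5). □

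## References

[1] Abdous, B., Fougères, A.-L. and Ghoudi, K. (2005). Extreme behaviour for bivariate elliptical distributions. *Canad. J. Statist.* **33** 317–334.

[2] Abdous, B., Fougères, A.-L., Ghoudi, K. and Soulier, P. (2008). Estimation of bivariate excess probabilities for elliptical models. *Bernoulli* **14** 1065–1088. arXiv:math/0611914.

[3] Barbe, Ph. and Seifert, M.I. (2013). A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values. arXiv:1311.0540.

[4] Berman, S.M. (1983). Sojourns and extremes of Fourier sums and series with random coefficients. *Stochastic Process. Appl.* **15** 213–238.

[5] Berman, S.M. (1992). *Sojourns and Extremes of Stochastic Processes*. Pacific Grove, CA: Wadsworth & Brooks/Cole.

[6] Box, G.E.P. and Muller, M.E. (1958). A note on the generation of random normal deviates. *Ann. Math. Statist.* **29** 610–611.

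[7] Eddy, W.F. and Gale, J.D. (1981). The convex hull of a spherically symmetric sample. *Adv. in Appl. Probab.* **13** 751–763.

[8] Fougères, A.-L. and Soulier, P. (2010). Limit conditional distributions for bivariate vectors with polar representation. *Stoch. Models* **26** 54–77. arXiv:0904.0580.

[9] Hashorva, E. (2007). Tail asymptotics and estimation for elliptical distributions. arXiv:0708.1965.

[10] Hashorva, E. (2009). Conditional limit results for type I polar distributions. *Extremes* **12** 239–263. arXiv:0810.1547.

[11] Heffernan, J.E. and Tawn, J.A. (2004). A conditional approach for multivariate extreme values. *J. R. Stat. Soc. Ser. B* **66** 497–546.
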